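# Two Voter Weights or Three Score Values Make Online Manipulation PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online manipulation, voters cast their ballots openly and in a known order, and a coalition tries to reach its goal whatever the other voters do. Hemaspaandra, Hemaspaandra, and Rothe showed that this problem is PSPACE-complete for a specially built election system, but is in P for unweighted $k$-approval. We show that, unless P = PSPACE, their polynomial-time result extends neither to two voter weights nor to all scoring rules with three score values.

For each fixed $k\ge 2$, online manipulation of $k$-approval is PSPACE-complete even when every voter has weight $M$ or $M+2$, where $M$ is linear in the unbounded number $m$ of candidates. With unweighted voters, it is PSPACE-complete for a three-valued scoring rule, namely $\lceil m/2\rceil$-approval with a bonus of relative size $\Theta(1/m)$ for the top two positions. Both results hold when the coalition accepts only its favorite candidate. For that goal, both problems are in P if the manipulators vote last, and also if they must succeed under every voting order.

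**Keywords:** computational complexity, computational social choice, online manipulation, scoring rules, sequential voting

## 1. INTRODUCTION

In the classical manipulation problem [1, 5], a coalition chooses its ballots after seeing all the others. A roll-call vote gives it less to go on, since each member must commit while some outsiders have yet to vote. Hemaspaandra, Hemaspaandra, and Rothe [7] formalized this as *online manipulation* and showed that it can be PSPACE-complete. Their election system reads a boolean formula from a candidate's name.

For scoring rules they obtained two kinds of results. Weighted manipulation is NP-hard for most scoring vectors and is $\mathrm{P}^{\mathrm{NP}}$-complete for veto, with the hardness carried by many different weights written in binary. Unweighted $k$-approval and $k$-veto, on the other hand, are solved by a greedy algorithm [7, Theorem 10].

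That algorithm handles one voter weight and two score values. It is natural to expect that a more careful algorithm would handle any bounded number of each. This is true of classical manipulation, where dynamic programming takes over from the greedy method (see [10] and Section 6). We show that online manipulation becomes PSPACE-complete at the first step in either direction.

- **Two weights.** For each fixed $k\ge2$, online manipulation of $k$-approval is PSPACE-complete when all weights are $M$ or $M+2$, where $M=\Theta(m)$ and $m$ is the number of candidates (Theorem 5).
- **Three score values.** Let $h=\lceil m/2\rceil$. Unweighted online manipulation is PSPACE-complete for the rule with scoring vectors
$$(9h+2,\ 9h+2,\ \underbrace{9h,\dots,9h}_{h-2},\ 0,\dots,0)$$
(Theorem 6).

Unless P = PSPACE, the numbers two and three are optimal. So is the condition $k\ge2$, because weighted plurality is in P [7, Theorem 7]. Our weights and scores grow linearly with $m$, and we make no claim about weights or scores bounded by a constant.

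Since the weights and the rule depend only on $m$, our reduction stores its instance in the current scores and the voting order. We read the scores modulo $M$ as positions of tokens on a circle. A run of manipulators at the right point in the order then forces the coalition to respect a bound on the number of moves made within one arc. Such bounds, together with a parity gadget, express arbitrary circuits. The remaining difficulty is that scores do not record who moved or when. The coalition could therefore try to make harmless moves first and its real choices last. We prevent this by letting the other voters decide, after those choices were due, which moves were harmless.

*Related Work.*

The closest work is [7], whose model we use unchanged. Its theorem numbers are quoted from the conference version. The same authors have studied online voter control [8] and online bribery [9]. We know of no earlier hardness result, even NP-hardness, for online manipulation of a scoring rule with boundedly many weights and score values.

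Hemaspaandra and Schnoor [10] proved that classical unweighted manipulation is in P for every polynomial-time computable scoring rule with boundedly many score values. Section 6 adapts their method, and Theorem 6 shows that their theorem fails online unless P = PSPACE.

PSPACE-hardness also arises in other models of voting. Conitzer and Sandholm [4] obtain it by interleaving a preround with the elicitation of votes. Cleveland, de Keijzer, and Polukarov [3] obtain it for sequential primaries, and Elkind [6] for equilibria of sequential plurality voting with restricted ballots. The latter two models give the voters individual utilities. In our setting every future voter may cast any ballot and is described only by her side and her weight. The token game below resembles cup-emptying games, a version of which on graphs is PSPACE-hard [2], but we use no result about those games.

## 2. PRELIMINARIES

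*Elections and Scoring Rules.*

A vote is a linear order of $m$ candidates. Under a scoring vector $\alpha_1\ge\dots\ge\alpha_m=0$, a voter of weight $w$ gives $w\alpha_i$ points to the candidate she ranks $i$th. The candidates with the highest score win. A *scoring rule* supplies one vector for each $m$, computable in time polynomial in $m$. The vector of *$k$-approval* has $k$ ones followed by zeros.

We write $\mathcal B$ for the following rule. With $h=\lceil m/2\rceil$, it has $\alpha_i=9h+2$ for $i\le\min(2,h)$, $\alpha_i=9h$ for $2<i\le h$, and $\alpha_i=0$ for $i>h$.

*Online Manipulation.*

An instance [7] lists the candidates, the votes already cast, and the remaining voters in the order in which they vote. Each remaining voter is labeled as a manipulator or a nonmanipulator, and the first is a manipulator. The instance also gives the coalition's preference order $\sigma$ and a candidate $d$. Every voter sees all earlier votes. The question is whether the manipulators have a strategy under which some candidate $c\ge_\sigma d$ is a winner, however the nonmanipulators vote.

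For an election system $\mathcal E$, this problem is called online-$\mathcal E$-UCM in the unweighted case and online-$\mathcal E$-WCM in the weighted case. Both are in PSPACE for all scoring rules [7, Theorem 3]. In our constructions $d$ is first in $\sigma$, and we call the other candidates *rivals*.

*Complexity-Theoretic Background.*

Completeness refers to polynomial-time many-one reductions. We reduce from the *partitioned formula game*. An instance consists of a CNF formula $\varphi$, a partition of its variables into two sets of size $n\ge1$ owned by players True and False, and the name of the player who begins. The players alternate. In each turn a player picks one of her own unassigned variables and assigns it a value. True wins if the final assignment satisfies $\varphi$. Deciding whether True has a winning strategy is PSPACE-complete (Schaefer [13]; see also Rahman and Watson [12]).

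## 3. SLACK AND THE TOKEN GAME

Let $d$ be first in $\sigma$. At any moment of the election, let $W_{\rm man}$ and $W_{\rm non}$ be the total weights of the manipulators and nonmanipulators still to vote. The *slack* of a rival $c$ is
$$score(d)-score(c)+\alpha_1(W_{\rm man}-W_{\rm non}).$$

LEMMA 1. *We may assume that manipulators rank $d$ first and nonmanipulators rank $d$ last. Then a manipulator of weight $w$ who ranks $c$ in position $i$ lowers its slack by $w\alpha_i$, and a nonmanipulator who does so raises it by $w(\alpha_1-\alpha_i)$. The coalition can succeed if and only if it can keep every slack nonnegative at all times.*

PROOF. By backward induction, raising the differences $score(d)-score(c)$ never hurts the coalition. Swapping $d$ with the first candidate of a vote weakly raises all these differences, and swapping $d$ with the last weakly lowers them. This justifies the assumption, and the stated changes follow from the definition.

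At the end, $d$ wins exactly if all slacks are nonnegative. If a slack is negative earlier, the nonmanipulators keep it negative by ranking that rival first. □

Both of our lower bounds pass through one game. Fix $k\ge2$. A *token game* has an odd modulus $M$, tokens $1,\dots,N$ with integer starting positions $y^0_1,\dots,y^0_N$, a schedule, and a list of tests.

A *step from position $y$* moves a token from $y$ to $y-2$. The *schedule* is a sequence of $B$ coalition turns and $A$ opponent turns. In its turn the coalition makes one step. In his turn the opponent makes one step with each of $k$ distinct tokens. A play thus has $T=B+kA$ steps.

A *test* is a triple $(\theta,\ell,\gamma)$ of integers with $0<2\ell<M$. Its *window* consists of the positions $\theta,\theta+1,\dots,\theta+2\ell-1$, taken modulo $M$. A play *passes* the test if at most $\gamma$ of its steps are from positions in the window. The coalition wins if the play passes every test.

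Let $g=(2k-1)^2$, which is odd, coprime to $k$, and at least 9. A token game is *aligned* if it comes with powers $L,U,K$ of $g$ such that the following hold.

- **(A1)** $U\ge4kgL$, $K\ge\max(U,12T)$, $N=LK$, and $M=gN$.
- **(A2)** There are $L$ distinct starting positions, all in $[4T,M-4T)$, and each holds $K$ tokens.
- **(A3)** In each test, one of the last two positions of the window is a starting position, $|\gamma|\le2T$, and
$$\ell\equiv U \pmod{kgU},\qquad 2(\gamma+1)\equiv k\theta\pmod U.$$

The congruences will let us impose each test exactly, through the voting order alone.

## 4. GENERAL RESULTS

THEOREM 2. *Fix $k\ge2$. From an instance of the partitioned formula game one can compute in polynomial time an aligned token game, with all numbers in unary, that the coalition wins if and only if True wins. Its schedule begins with a coalition turn and ends with at least $2A+1$ consecutive coalition turns. If the coalition wins, it has a winning strategy in which it never moves token 1 and moves no token more than twice.*

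We defer the proof to the appendix.

The next lemma replaces all the tests by a single quota that grows with time. A *continuation* of a finished play is a sequence of *ticks*, in each of which at most $k$ distinct tokens make one step each. If $y_a(t)$ is the position of token $a$ after $t$ ticks, put
$$Z(t)=\sum_{a=1}^N\left\lfloor\frac{y_a(t)+2t}{M}\right\rfloor .$$
Each numerator is nonnegative and nondecreasing in $t$, and hence so is $Z(t)$.

LEMMA 3. *Given an aligned token game in unary, one can compute in polynomial time a polynomially bounded $t^*$ and a nondecreasing function $J\colon\{1,\dots,t^*\}\to\mathbb N$, with $J(t)\le t/3$, such that:*

*(a) If a play passes all tests, then $Z(t)\ge J(t)$ for every continuation and every $t\le t^*$.*

*(b) If a play fails a test, then $Z(t)<J(t)$ for some $t\le t^*$ and some continuation that moves exactly $k$ tokens in each tick.*

PROOF. For each test $(\theta,\ell,\gamma)$ we find a time $t$ and an integer $j\le t/3$ such that a play passes the test exactly if every continuation has $Z(t)\ge j$. We then let $t^*$ be the largest of these times. We let $J(t')$ be the maximum of 0 and all values $j$ whose time is at most $t'$. This suffices because $Z$ is nonnegative and nondecreasing.

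*A potential.* Give position $z$ the *cost* $\lfloor((z-\theta)\bmod M)/2\rfloor+1$. The window consists of the positions of cost at most $\ell$, and its last two positions have cost $\ell$. For a vector $y$ of token positions, define
$$Q(y)=\sum_a\left\lfloor\frac{y_a-\theta}{M}\right\rfloor,\qquad
\Psi(y)=\ell\,Q(y)-\sum_a\max(0,\ \ell-\mathrm{cost}(y_a)).$$
A step from a position of cost at least 2 lowers the token's cost by one and preserves $Q$. A step from a position of cost 1 lowers $Q$ by one and leads to a cost of at least $(M-1)/2\ge\ell$. Hence **a step lowers $\Psi$ by one if it is from the window, and otherwise leaves $\Psi$ unchanged.**

*The choice of $t$ and $j$.* Let $n_0$ be the number of tokens that start in the window, and let $\Gamma$ be the sum of their costs. By (A2) and (A3), we have $n_0\ge K$ and $\Gamma\ge K\ell$. Also $\Gamma$ is divisible by $K$, and thus by $U$.

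Choose $t_0$ with $2t_0\equiv-\theta\pmod M$. Since $U$ is odd and divides $M$, (A3) shows that $U$ divides $\Gamma-\gamma-1-kt_0$. Moreover $\gcd(\ell,kM)=U$, since $\ell/U\equiv1\pmod{kg}$ and $M$ is a power of $g$. So there is an integer $i$ with $0\le i<kM/U\le K/4$ and
$$i\ell\equiv\Gamma-\gamma-1-kt_0\pmod{kM}.$$
Put $t=(\Gamma-i\ell-\gamma-1)/k$. This is an integer congruent to $t_0$ modulo $M$. It satisfies
$$NM+2T\ \ge\ t\ \ge\ \frac{K\ell}{2k}\ \ge\ \max(\ell,18N).$$
Put $R=(2t+\theta)/M$, $q=Q(y^0)-n_0+i$, and $j=NR+q+1$. Every continuation has $Z(t)=NR+Q(y(t))$, so $Z(t)\ge j$ means $Q(y(t))>q$. Since $i+1\le n_0$,
$$j\le\sum_a\left\lfloor\frac{y_a^0+2t}{M}\right\rfloor\le N+\frac{2t}{9}\le\frac t3 .$$
Finally, $\Psi(y^0)=\ell Q(y^0)-\ell n_0+\Gamma=\ell q+kt+\gamma+1$. Thus a play that makes $x$ steps from the window ends at positions $y$ with
$$\Psi(y)=\ell q+kt+(\gamma+1-x).\tag{1}$$

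*A play that passes.* Suppose $x\le\gamma$. At most $kt$ steps occur in $t$ ticks, so (1) gives $\ell Q(y(t))\ge\Psi(y(t))>\ell q$.

*A play that fails.* Suppose $x>\gamma$. Let $Q_<$ be $Q$ minus the number of tokens of cost less than $\ell$, and let $Q_\le$ be $Q$ minus the number of tokens of cost at most $\ell$. These are the sums defining $Q$ with $\theta$ replaced by $\theta+2\ell-2$ and $\theta+2\ell$, respectively. So a step lowers each of them by zero or one. At least $K$ tokens start at cost $\ell$, and therefore
$$Q_\le(y)\le q-i\le q\le q-i+K-T\le Q_<(y).$$
We can thus select all tokens of cost less than $\ell$, together with exactly $Q_<(y)-q$ tokens of cost $\ell$. Move each selected token a number of steps equal to its cost.

The resulting positions have $Q=q$ and $\Psi=\ell q$. All these steps are from the window, so by (1) there are at most $kt$ of them. No token makes more than $\ell\le t$ of them. List the steps token by token and deal them cyclically to the $t$ ticks, as in McNaughton's scheduling rule [11]. Each tick receives at most $k$ steps, all of distinct tokens. Filling each tick up to $k$ tokens cannot raise $Q$, so $Z(t)<j$. □

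## 5. RESULTS FOR SPECIFIC SCORING RULES

We will describe elections by their initial slacks. The following lemma, based on the standard use of cyclic shifts, supplies the past votes.

LEMMA 4. *Let $M$ be odd, and consider either (i) $k$-approval with $m>k$ and weights $M$ and $M+2$, or (ii) the rule $\mathcal B$ with unit weights, $m=2N-1\ge5$, and $M=9N$. Suppose we are given the remaining voters and a desired slack for each rival, with all numbers in unary. In polynomial time we can construct past votes, and append nonmanipulators to the end of the order, so that the rivals have the desired slacks and only the allowed weights occur.*

By Lemma 1, once the slacks are fixed the appended voters do not affect the answer.

PROOF. The desired slacks prescribe the numbers $x_c=score(c)-score(d)$. The $m$ cyclic shifts of a vote give all candidates equal scores. Swapping two candidates in one of these votes transfers points between them. In both settings we can in this way transfer $M$ or $M+2$ points between any two candidates. These amounts are coprime, so polynomially many votes transfer a single point. It therefore suffices to start from past votes whose total score is congruent to $\sum_cx_c$ modulo $m$.

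An arbitrary past vote of weight $w$ adds $w\sum_i\alpha_i$ to the total score. An appended nonmanipulator of weight $w$ changes $\sum_cx_c$ by $-(m-1)w\alpha_1\equiv w\alpha_1\pmod m$. These amounts generate all residues modulo $m$. In (i), this is because $\gcd(M,M+2)=1$. In (ii), the amounts are $NM+4$ and $M+2$. A common divisor of these and $m$ divides $m-N(M+2)+(NM+4)=3$, and 3 does not divide $M+2$. Fewer than $m$ voters of each kind are needed. □

THEOREM 5. *For each fixed $k\ge2$, online-$k$-approval-WCM is PSPACE-complete. This holds even when $d$ is the coalition's favorite and every voter has weight $M$ or $M+2$, where $M=(2k-1)^2(m-k+1)$ and $m$ is the number of candidates.*

PROOF. Take a token game from Theorem 2 and its quota $J$ from Lemma 3. The candidates are $d$, one *token candidate* for each token, and $k-2$ *sinks*. Thus $m=N+k-1$. Put
$$H(t)=NT-B+(A+t)(N-k).$$
The remaining voters form two phases.

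1. The *opening* follows the schedule. It has a manipulator for each coalition turn and a nonmanipulator for each opponent turn, all of weight $M+2$.
2. The *closing* has $t^*$ nonmanipulators of weight $M+2$. After the $t$th of them come manipulators of weight $M$, enough to bring the number of closing manipulators so far to $H(t)+J(t)$.

Token candidate $a$ starts with slack $y_a^0-2A+MT$. Each sink starts with slack equal to the total weight of the manipulators, so its slack is never negative. Lemma 4 completes the instance in polynomial time.

Since the sinks are harmless, we may assume that each manipulator approves $d$, all sinks, and one token candidate. Likewise, we may assume that each nonmanipulator approves $k$ token candidates. Interpret an approval of weight $M+2$ as a step of the corresponding token. The opening is then exactly a play of the token game, and the closing nonmanipulators choose a continuation. No slack becomes negative in the opening, since each initial slack is at least $(M+2)T$.

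Consider the moment after the $t$th closing nonmanipulator, and disregard the voters of weight $M$ for now. The slack of token candidate $a$ is $y_a(t)+2t+Mb_a$ for an integer $b_a$. Each nonmanipulator has raised $N-k$ of the numbers $b_a$ by one, and each opening manipulator has lowered one of them by one. Hence $\sum_ab_a=H(t)$. The slacks of the token candidates thus contain $H(t)+Z(t)$ whole units of size $M$.

Each closing manipulator uses up one such unit and may take any that remains. So the coalition can keep all slacks nonnegative exactly if $Z(t)\ge J(t)$ for every $t$. By Lemmas 1 and 3, it succeeds if and only if it wins the token game. □

Without weights we cannot choose which manipulators move a token, because under $\mathcal B$ every manipulator must give some rival the two bonus points. We need these points to matter in the opening and to be harmless in the closing. We arrange this with spare candidates, which the nonmanipulators can keep out of the coalition's reach during the opening.

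THEOREM 6. *Online-$\mathcal B$-UCM is PSPACE-complete, even when $d$ is the coalition's favorite.*

PROOF. Apply Theorem 2 and Lemma 3 with $k=2$, so that $M=9N$. The candidates are $d$, the $N$ token candidates, and $N-2$ *spares*. Then $m=2N-1$ and $h=N$, and the score values are $M+2$, $M$, and 0.

We describe the votes as follows.

- A nonmanipulator *pushes* two rivals by giving them $M+2$ points, and *releases* $N-2$ rivals by giving them none. The slack of a pushed rival is unchanged, that of a released rival rises by $M+2$, and every other slack rises by 2.
- A manipulator *charges* $N-1$ rivals by giving them at least $M$ points. She *pushes* one of these by giving it $M+2$.

The opening follows the schedule, as before. The closing has $t^*$ nonmanipulators. After the $t$th of them come enough manipulators to bring the number of closing manipulators to $J(t)$.

During the opening we write each slack as a *remainder* plus $M$ times a *stock*. A release raises the stock by one and a charge lowers it by one. All changes by 2 go to the remainder. The initial values, realized by Lemma 4, are these:

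| Rival | Remainder | Stock |
|---|---|---|
| token candidate 1 | $y^0_1-2A$ | $A$ |
| token candidate $a\ne1$ | $y^0_a-2A$ | $B-A$ |
| spare | $M-1-2A$ | $0$ |

By (A2), all remainders stay in $[0,M)$ throughout the opening. So in that phase a slack is nonnegative exactly if its stock is. Whatever the votes, the total stock at the end of the opening is
$$A+(N-1)(B-A)+A(N-2)-B(N-1)=0 .$$

*Suppose the opponent wins the token game.* In the opening, each nonmanipulator pushes the two token candidates that his strategy prescribes and releases all the other token candidates. The spares never gain stock, so a manipulator who charges one loses. Thus every manipulator pushes a token candidate, and the opening is a play that fails a test. If no slack has become negative, then all stocks are now zero, and token candidate $a$ has slack $y_a(0)$.

In the closing, the nonmanipulators release the spares and push as in Lemma 3(b). After $t$ of them have voted, the token candidates have had only $Z(t)$ whole units of size $M$ available. Every manipulator charges at least one token candidate, as there are only $N-2$ spares. Since $Z(t)<J(t)$ for some $t$, a slack becomes negative.

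*Suppose the coalition wins the token game.* In the opening, the manipulators push according to the strategy from Theorem 2. If a nonmanipulator pushes fewer than two token candidates, they imagine additional steps that complete an opponent turn. This only underestimates the actual remainders.

We must say which rivals they charge. When the final run of at least $2A+1$ coalition turns begins, all steps in that run are determined. No token is moved by the coalition more than twice, so any three of these turns include two that move different tokens. We can therefore choose $A$ disjoint pairs of turns in the run, each pair moving two different tokens. Match these pairs with the $A$ opening nonmanipulators.

Each of the $B-2A$ unpaired manipulators charges all token candidates except candidate 1. This set includes the candidate she must push.

A pair matched with a nonmanipulator who released the set $R$ jointly charges each token candidate once and, in addition, each member of $R$ once. This makes $2N-2$ charges. Rivals to be charged twice are charged by both manipulators. The rivals to be charged once are even in number, and there are at least two of them. Split them equally, so that each manipulator charges the candidate she must push.

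Every stock now ends the opening at zero. No stock is negative before the final run, and during that run stocks only decrease, so none is ever negative. At the start of the closing, token candidate $a$ has slack at least $y_a(0)$, its position in the imagined play. Each spare has slack at least $M-1-2A$, which exceeds every $y_a(0)$.

For a rival $c$, let $r_c(t)$ be its slack at the start of the closing, plus 2 for each of the first $t$ closing nonmanipulators who does not push it. For every set $C'$ of $N$ rivals,
$$\sum_{c\in C'}\lfloor r_c(t)/M\rfloor\ge J(t).\tag{2}$$
To see this, let the spares in $C'$ stand for the tokens whose candidates are missing from $C'$. The pushes within $C'$ then define a continuation, and Lemma 3(a) applies.

Rival $c$ has two separate supplies of units of size $M$: the $\lfloor r_c(t)/M\rfloor$ units counted in (2), and one unit for each closing release. Each closing manipulator takes three released sets from the closing that no earlier manipulator has taken. She can do so because $3J(t)\le t$. Since $3(N-2)>2N-2$, two of the three sets, say $R$ and $R'$, share a rival $c$. Exactly $N$ rivals lie outside $R$. Each earlier closing manipulator has used one unit of the first kind, so by (2) some $c'\notin R$ has such a unit left.

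She charges $R\cup\{c'\}$ and pushes $c$. The release of $R$ pays for the charges on $R$, the remaining unit pays for $c'$, and the release of $R'$ pays for the two extra points of $c$. No slack becomes negative. □

COROLLARY 7. *With the same rules and weights, PSPACE-completeness also holds for three other goals from [7]: that $d$ itself wins (pinpoint), that some $c\ge_\sigma d$ wins alone (unique-winner), and that no $c\le_\sigma d$ wins (destructive).*

PROOF. All three problems can be decided in alternating polynomial time. When $d$ is first in $\sigma$, the pinpoint goal is the goal treated above. For the unique-winner goal, subtract 1 in the definition of slack; all proofs remain the same. The destructive goal, with the second candidate of $\sigma$ distinguished, says that the first candidate of $\sigma$ wins alone. □

For the standard goal, the numbers of weights and score values in Theorems 5 and 6 cannot be lowered unless P = PSPACE. An election with one common positive weight is in effect unweighted. A vector with two score values is equivalent to $\ell$-approval for some $\ell$. The greedy algorithm of [7, Theorem 10] solves unweighted $\ell$-approval in time bounded by a polynomial that does not depend on $\ell$.

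## 6. WHEN THE MANIPULATORS VOTE LAST OR THE ORDER IS UNKNOWN

Our lower bounds depend on how the two sides are interleaved. In classical manipulation, the manipulators vote last. In the *schedule-robust* problem of [7], which we extend to weighted voters in the obvious way, they must succeed under every order of the remaining voters. The unweighted classical case of the next statement is Theorem 2.1 of Hemaspaandra and Schnoor [10], and the proof is a routine extension of theirs.

PROPOSITION 8. *Fix $r$ and a scoring rule with at most $r$ score values for each $m$. On instances with at most $r$ distinct weights in which $d$ is the coalition's favorite, classical manipulation and schedule-robust online manipulation are both in P.*

PROOF. In both problems, the coalition succeeds exactly if the manipulators can rank $d$ first and give each rival at most its initial slack in total. In the schedule-robust case this is necessary, since the manipulators might all vote first. It is sufficient, since nonmanipulators never lower a slack.

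Let $n_w$ be the number of manipulators of weight $w$, and let $m_s$ be the number of positions among $2,\dots,m$ with score value $s$. We seek nonnegative integers $x_{c,w,s}$ with
$$\sum_sx_{c,w,s}=n_w,\qquad \sum_cx_{c,w,s}=n_wm_s,\qquad \sum_{w,s}ws\,x_{c,w,s}\le\mathrm{slack}(c).$$
Successful votes yield such numbers. Conversely, given the numbers, distribute the occurrences of each value $s$ equally among its $m_s$ positions. For each $w$ this gives an $n_w$-regular bipartite multigraph between rivals and positions. It splits into $n_w$ perfect matchings, which are the votes.

A dynamic program finds the numbers by processing the rivals one at a time. It keeps at most $r^2$ polynomially bounded partial sums. □

## 7. CONCLUSIONS AND OPEN QUESTIONS

A second voter weight makes online manipulation of $k$-approval PSPACE-complete for every fixed $k\ge2$. A third score value can do the same for unweighted voters. In both cases the departure from the polynomial-time case has relative size $O(1/m)$, and classical manipulation stays in P.

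Our proofs need the modulus $M$ to grow. We do not know the complexity for a fixed set of weights, such as $\{1,2\}$, or for a fixed set of three score values. In particular, $\mathcal B$ is not a *pure* scoring rule, that is, one whose vectors arise from one another by inserting entries. It remains open whether a pure rule with boundedly many values can be hard. The case of $k$-veto with $k\ge2$ and two weights is also open.

## APPENDIX. DEFERRED PROOF

**Proof of Theorem 2.** Let $\varphi$ be the given formula, with $n$ variables for each player. Put
$$T_0=n+k(n+1),\qquad \Omega=3T_0 .$$
We first describe the acceptable outcomes by an integer linear system. We then express that system by tests, and finally give the schedule and the strategies.

*Records and certificates.*

There are $4n+3$ *slots*. The first $4n$ are *literal slots*, two for each variable. The last three are *mode slots*, labeled $-1,0,1$. The *opponent's groups* are the $n$ pairs of slots of False's variables and the triple of mode slots.

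A *record* $x$ assigns a nonnegative integer to each slot, and $S(x)$ denotes its vector of prefix sums. A record is *complete* if each of the opponent's groups has an entry of at least $k$. It is *regular* if each of the opponent's groups has one entry $k$, each of True's variables has one entry 1, and all other entries are 0. A regular record specifies an assignment and a mode.

A *certificate* is a triple $(\tau,lo,hi)$ of one of the following forms. We call $\tau$ its *type*.

- $(0,S(x),S(x))$, where $x$ has total at most $T_0$ and either is incomplete, or is regular with mode 0 and satisfies $\varphi$.
- For each $\tau\in\{-1,1\}$, the one triple in which $lo$ and $hi$ are the coordinatewise minimum and maximum of $S(x)$ over all regular records with mode $\tau$.

A certificate *covers* $x$ if $lo\le S(x)\le hi$. For $\tau=\pm1$, the last four coordinates of $lo$ and $hi$ agree. Hence every record covered by this certificate has total $T_0$, has entry $k$ in mode slot $\tau$, and has entry 0 in the other mode slots.

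The opponent will use mode 0 to have $\varphi$ evaluated. He will use the modes $\pm1$ to punish a coalition that postpones its choices.

*The linear system.*

We fix the odd number $U$ below. Write $e=k(U+1)/2$, so that $2e\equiv k\pmod U$. Our system has integer variables, three of which are fixed:
$$o=0,\qquad \kappa_1=-e,\qquad \kappa_2=-kU.$$
All other constraints have the form $w=w_1+w_2$ or $w\le w'$. Longer sums are formed by introducing variables for partial sums. The equation $k\iota+2\kappa_1=\kappa_2$ forces $\iota=1$. A *bit* is a variable $w$ constrained by $o\le w\le\iota$.

Encode each certificate by exactly one bit string. It consists of bits $b_+$ and $b_-$, indicating $\tau=1$ and $\tau=-1$, and a string $1^j0^{T_0-j}$ for each entry $j$ of $lo$ and $hi$. These encodings can be recognized in polynomial time, so we can build a circuit of AND and NOT gates that accepts exactly them.

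Introduce a bit for each wire. For a NOT gate with input $w_1$ and output $w$, require $w_1+w=\iota$. For an AND gate with inputs $w_1,w_2$ and output $w$, require $w_1+w_2=2w+w'$, where $w'$ is a new bit. Require the output of the circuit to be at least $\iota$.

Add variables $lo_i$ and $hi_i$, equal to the sums of the bits encoding them. Add a variable $\tau$ with $\tau+b_-=b_+$, and variables for its multiples $j\tau$, $2\le j\le2\Omega$. Write $\omega_1$ and $\omega_2$ for the variables $\Omega\tau$ and $2\Omega\tau$.

The solutions of this system correspond bijectively to the certificates. Its numbers of variables and constraints are polynomial and do not depend on $U$. Say that the variable $j\tau$ has *slope* $j$, for $1\le j\le2\Omega$, and that all other variables have slope 0. Each variable of slope 0 either has the same value in all solutions or always lies in $[0,T_0]$. All values have absolute value at most $kU+2\Omega$.

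*Marks and gadgets.*

We designate certain positions as *marks*. The *plain marks* are, in increasing order:

1. for each variable $w\ne o$, a mark $w^+$ followed by a mark $w$;
2. a mark $o^+$;
3. the *slot marks* $z_1,\dots,z_{4n+3}$;
4. a mark $o$.

Below all plain marks lie the *gadgets*. A gadget consists of four consecutive marks $p-1,p,p+1,p+2$ and is labeled by a quadruple $(v_1,v_2,v_3,v_4)$ of plain marks. For each quadruple in the following list, in this order, we create a gadget labeled $(v_1,v_2,v_3,v_4)$ followed by one labeled $(v_3,v_4,v_1,v_2)$.

- **(G1)** $(\omega_2,o,o^+,\omega_1)$.
- **(G2)** $(w^+,w,o^+,o)$, for each variable $w\neq o$.
- **(G3)** $(w_1^+,w,o^+,w_2)$, for each equation $w=w_1+w_2$.

Every mark is a starting position, **except for the mark $p$ of each gadget**. Below the gadgets we add unmarked starting positions, until the number $L$ of starting positions is a power of $g$. Token 1 starts at mark $o$.

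Let $U$ be the least power of $g$ that is at least $4kgL$. Put $\Delta=2kgU$ and $\nu=\Omega\Delta$. Call a mark *auxiliary* if it is not a slot mark, and define
$$\Phi(z)=e+\nu\cdot(\text{number of auxiliary marks}\le z)+\mathrm{off}(z).$$
Here $\mathrm{off}$ is $-2e,\,0,\,-e,\,e$ on the marks $p-1,\,p,\,p+1,\,p+2$ of a gadget, and is 0 on plain marks. The total number of steps will be $T=\Phi(o)$. Note that $T\equiv e\pmod U$ and $T\ge3\Delta$. Let $K$ be the least power of $g$ that is at least $12T$, and put $N=LK$ and $M=gN$. Then (A1) holds, and all these numbers are polynomially bounded.

It remains to fix the actual positions. Choose $\zeta$ with $k(\zeta+1)\equiv2\pmod U$. List the unmarked starting positions, the gadgets, and the plain marks in order. This list has at most $L$ items. Place the $i$th item in $[5iT,5iT+\Delta)$, where the place of a gadget is its mark $p$. Do this so that
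$$p\equiv\zeta\pmod\Delta\ \text{ for each gadget},\qquad v\equiv\zeta+2U\pmod\Delta\ \text{ for each plain mark }v.$$
Then (A2) holds. A token travels a distance of at most $2T$, so no step is ever made from $(v,v+\Delta]$ when $v$ is a plain mark.

The *cell* of a mark $z$ consists of the positions up to $z$ that lie above the preceding mark. For this purpose we regard the first mark as preceded by a virtual mark $-1$, with $\Phi(-1)=0$. The *count* of a cell is the number of steps made from it. The counts of the slot cells form the *record* of the play.

Let $F(z)$ be the number of steps made from positions at most $z$, and put
$$f(z)=F(z)-\Phi(z).$$
For a finished play with record $x$, we have $f(o)=0$ and $f(z_i)=f(o^+)+S(x)_i$.

*The tests.*

Each row of the following table gives a test that is passed exactly if the inequality in its first column holds. The first four rows refer to a gadget labeled $(v_1,v_2,v_3,v_4)$. In the last two rows, $v<v'$ are plain marks and $\eta\in\{0,kU,e\}$; we put $\delta=1$ if $\eta=e$, and $\delta=0$ otherwise.

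A window that begins "above $v$" begins at the position in $(v,v+\Delta]$ that makes its length congruent to $2U$ modulo $\Delta$. The windows in rows 1, 4, and 6 wrap around the circle.

| Inequality | Window begins | Window ends | $\gamma$ | $\gamma \bmod U$ |
|---|---|---|---|---|
| $f(p-1)\le f(v_1)$ | above $v_1$ | $p-1$ | $T+\Phi(p-1)-\Phi(v_1)$ | $-e$ |
| $f(v_2)\le f(p)$ | $p+1$ | $v_2$ | $\Phi(v_2)-\Phi(p)$ | $0$ |
| $f(v_3)\le f(p+1)$ | $p+2$ | $v_3+1$ | $\Phi(v_3)-\Phi(p+1)$ | $e$ |
| $f(p+2)\le f(v_4)$ | above $v_4$ | $p+2$ | $T+\Phi(p+2)-\Phi(v_4)$ | $2e$ |
| $f(v')-f(v)\le\eta$ | above $v$ | $v'+\delta$ | $\Phi(v')-\Phi(v)+\eta$ | $\delta e$ |
| $f(v')-f(v)\ge\eta$ | above $v'$ | $v+1-\delta$ | $T+\Phi(v)-\Phi(v')-\eta$ | $(1-\delta)e$ |

All these tests satisfy (A3). Each window has length less than $M$ and congruent to $2U$ modulo $\Delta$; in rows 2 and 3 the lengths are $v_2-p$ and $v_3-p$. One of its last two positions is a starting position, and $|\gamma|\le2T$. If its last position is congruent to $\zeta+s$ modulo $U$, then $\theta\equiv\zeta+s+1$. So the final congruence of (A3) says that $\gamma\equiv se\pmod U$, which the last column confirms.

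Our game has the first four tests for every gadget. Using the last two rows, it also has tests for the following:

- $f(w)\le f(w')$, for each inequality $w\le w'$ of the system;
- $f(o)-f(\kappa_1)=e$ and $f(o)-f(\kappa_2)=kU$;
- $f(lo_i^+)\le f(z_i)\le f(hi_i^+)$, for each slot $i$.

Given a certificate $\chi$ of type $\tau$ and a record $x$ that it covers, define a function on the marks as follows. Mark $w$ gets the value of $w$ in the solution belonging to $\chi$. Mark $w^+$ gets that value plus $3\Omega\tau$. Mark $z_i$ gets $3\Omega\tau+S(x)_i$. The marks $p-1,p,p+1,p+2$ of a gadget get the values of $v_1,v_2,v_3,v_4$, respectively. Let $X[\chi,x]$ be the vector of cell counts for which $f$ is this function.

CLAIM 9. *A play passes all tests if and only if its vector of counts is $X[\chi,x]$ for some certificate $\chi$ and some record $x$ covered by $\chi$. Each such vector has total $T$ and record $x$, is positive on all auxiliary cells, and has equal entries at $p$ and $p+2$ in every gadget.*

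**Proof of Claim 9.** No token starts at $p$, and a token can reach $p$ only by a step from $p+2$. So the count of $p$ is at most the count of $p+2$. Also
$$\Phi(p)-\Phi(p-1)=\nu+2e=\Phi(p+2)-\Phi(p+1).$$
Hence a play that passes the tests of a gadget satisfies
$$f(v_2)-f(v_1)\le f(p)-f(p-1)\le f(p+2)-f(p+1)\le f(v_4)-f(v_3).$$
The companion gadget gives the reverse inequality between the outer terms. So equality holds throughout, and all four tests of each gadget are tight.

By (G2), $f(w^+)=f(w)+f(o^+)$ for every variable $w$. By (G3) and the remaining tests, the values $f(w)$ solve the system, and so they belong to a certificate $\chi$. By (G1), $f(o^+)=3\Omega\tau$. The tests on the slot marks say that $\chi$ covers the record $x$ of the play. Thus the counts are $X[\chi,x]$. Conversely, the function defining $X[\chi,x]$ satisfies every tested inequality.

That function has absolute value at most $kU+5\Omega$. So each auxiliary entry is at least $\nu-3e-2(kU+5\Omega)$, which is positive because $\nu\ge18kU\Omega$ and $e\le kU$. The other assertions follow from the definition. ❑ Claim 9

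For $\tau=\pm1$, all covered records have total $T_0$. So the auxiliary entries of $X[\chi,x]$ do not depend on $x$, and we denote them by $X^\tau(z)$. For each auxiliary mark $z$, put
$$Y(z)=\min(X^{1}(z),X^{-1}(z)),\qquad\text{and let}\quad \mu=\sum_zY(z)\ge1 .$$

CLAIM 10. *If $\chi$ has type 0 and covers $x$, then $X[\chi,x](z)\ge Y(z)+T_0$ for every auxiliary mark $z$.*

**Proof of Claim 10.** We extend slopes to marks. Mark $w$ has the slope of variable $w$, and $w^+$ has that slope plus $3\Omega$. Slot marks have slope $3\Omega$, gadget marks inherit the slopes of $v_1,\dots,v_4$, and the virtual mark has slope 0. At any mark, the quantity $f(z)-\tau\cdot\mathrm{slope}(z)$ varies by at most $T_0$ over all pairs $(\chi,x)$.

The slope of each auxiliary mark differs from that of its predecessor by at least $\Omega$. Indeed, the first eight marks have slopes $2\Omega,0,3\Omega,\Omega,3\Omega,\Omega,2\Omega,0$. After them, the slopes alternate between values of at least $3\Omega$ and values of at most $2\Omega$, up to $o^+$. Finally, $o$ has slope 0 and its predecessor has slope $3\Omega$.

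The entry at $z$ is a constant plus $f(z)-f(z')$, where $z'$ is the preceding mark. Choose $\tau=\pm1$ with the sign opposite to that of $\mathrm{slope}(z)-\mathrm{slope}(z')$. Then
$$X^\tau(z)\le X[\chi,x](z)-\Omega+2T_0=X[\chi,x](z)-T_0 .$$
❑ Claim 10

*The schedule.*

The schedule has three parts.

1. The coalition has $\mu$ turns.
2. There follow $2n$ alternating turns in the order of the formula game, with the coalition in the role of True, and then one more opponent turn. This part has $T_0$ steps.
3. The coalition has $T-\mu-T_0$ turns.

Thus $A=n+1$. The zero record is incomplete, so it has a certificate of type 0. There are at least four auxiliary cells, so Claim 10 gives $T\ge\mu+4T_0$. Hence the last part has at least $3T_0\ge2A+1$ turns.

CLAIM 11. *If False wins the formula game, then the opponent wins the token game.*

**Proof of Claim 11.** In each turn the opponent makes all $k$ steps from a single slot mark. He uses his first $n$ turns for the $n$ variables of False, and his last turn for a mode.

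Before each turn he examines the coalition's steps so far. Call them *proper* if at most $Y(z)$ of them are from each auxiliary cell $z$, and all the others are from slot cells of distinct variables of True. Proper steps include at most $\mu$ auxiliary ones. So they assign at least as many variables as True has had turns.

As long as the steps are proper, the opponent feeds these assignments, in the order made, to False's winning strategy and plays its replies. If they become improper, they remain so, and he assigns his remaining variables arbitrarily. In his last turn he chooses a mode $\tau=\pm1$ if some auxiliary count exceeds $X^\tau(z)$. If there is no such $\tau$, he chooses mode 0.

The final record is complete and has an entry of at least $k$ in the chosen mode slot. Suppose the play passes all tests, and take the certificate from Claim 9. Its type must be the chosen mode. Indeed, type $\pm1$ forces the other two mode slots to be empty, and type 0 forces a complete record to be regular with mode 0.

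If the chosen mode is $\tau=\pm1$, then some auxiliary count exceeds $X^\tau(z)$, contradicting Claim 9.

If it is 0, then the record is regular and satisfies $\varphi$. Regularity shows that the coalition made no step in the opponent's groups, and at most one for each variable of True. By the choice of mode, no auxiliary count exceeded $Y$ before the opponent's last turn. So the coalition's steps were proper at each examination. The record therefore specifies the outcome of a play in which False followed her winning strategy. This assignment falsifies $\varphi$, a contradiction. ❑ Claim 11

CLAIM 12. *If True wins the formula game, then the coalition has a winning strategy in which it never moves token 1 and moves no token more than twice.*

**Proof of Claim 12.** We first observe that, in a run of consecutive turns of the right length, the coalition can raise the counts to any target vector that dominates them and has equal entries at $p$ and $p+2$ in each gadget. It begins with the cells whose marks are starting positions, using previously unmoved tokens other than token 1. There are enough of these, since $K\ge12T$. It serves the cells $p$ last, and by then exactly the required number of tokens lie there. It also uses unmoved tokens other than token 1 for all its steps in part 2. This respects the restrictions in the claim.

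In part 1, the coalition raises the auxiliary counts to $Y$. This is possible because $Y(p)=Y(p+2)$.

Call the opponent's steps so far *orderly* if they all lie in his groups, use at most one slot of each group, and use no slot more than $k$ times. In part 2, the coalition maintains an imagined play of the formula game in which True follows her winning strategy. In each turn it acts as follows.

1. If the opponent's steps are not orderly, or include a step in mode slot 0, it makes a step from mark $o$.
2. Otherwise, if they include a step in mode slot $1$ or $-1$, it makes a step in a literal slot of a variable of True that it has not yet used.
3. Otherwise, after $i$ turns the opponent has used at least $i$ of False's variables, each with only one value. If $i\ge1$, the coalition takes one that is not yet in the imagined play as False's $i$th move. It then makes a step in the literal slot of True's next move.

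Once the coalition has left case 3 it never returns to it, and once it is in case 1 it stays there. At the end of part 2, every auxiliary count is at most $Y(z)+T_0$. We now find a vector $X[\chi,x]$ that dominates the current counts.

*The opponent's steps are not orderly.* He has made only $k(n+1)$ steps, and the coalition has made none in his groups. So the current record $x$ is incomplete, and its total is at most $T_0$. Take its certificate of type 0, and apply Claim 10.

*They are orderly and use mode $\tau=\pm1$.* The opponent has made exactly $k$ steps in one slot of each of his groups, and case 1 never occurred. So the auxiliary counts are exactly $Y$, and the current record $x$ is regular with mode $\tau$. Take the certificate of type $\tau$.

*They are orderly and use mode 0.* Case 2 never occurred. The opponent's steps give a value to each of False's variables, in agreement with the imagined play. Finish that play with these values. Its outcome satisfies $\varphi$, and the corresponding regular record $x$ with mode 0 dominates the current record. Take its certificate of type 0, and apply Claim 10.

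In each case the coalition uses part 3 to raise the counts to $X[\chi,x]$, which has total $T$. By Claim 9, it wins. ❑ Claim 12

The construction takes polynomial time and yields an aligned game with a schedule of the required form. Claims 11 and 12 complete the proof. ❑ Theorem 2
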